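# A Short Proof of the Finite-Dimensional Lower Bound for First-Order, Quasi-Newton and Truncated-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Jensen and Diehl showed that, on some smooth strongly convex problems in $\mathbb{R}^n$, methods that move in the span of the observed gradients converge at best linearly during the first $n/2$ iterations. We give a proof of a few lines. Let $Q>1$ be the condition number and $q=(\sqrt Q-1)/(\sqrt Q+1)$. We write the hard instance as a least-squares problem whose matrix is the identity minus $q$ times a shift. The triangle inequality then gives the conditioning, and the minimizer is visible by inspection. The relative squared error is at least $(1-k/n)q^{2k}$ for every $k<n$, which improves the original bound. For a prescribed $k\le n/2$, a cyclic shift gives the best possible bound for quadratic functions, without polynomial approximation theory. The bounds cover the usual quasi-Newton methods initialized with a multiple of the identity. They also cover unpreconditioned truncated-Newton methods when inner iterations are counted.

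**Keywords** First-order methods · Quasi/truncated-Newton methods · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C53 · 90C60

## 1 Introduction

Quasi-Newton and truncated-Newton methods are valued for their fast local convergence [1]. Lower complexity bounds limit how early this convergence can appear. Such bounds originate with Nemirovskii and Yudin [2], and they are usually taught through the tridiagonal examples of Nesterov [3, §2.1], see also [4]. For strongly convex problems the example in [3] is infinite-dimensional. Jensen and Diehl [5] gave a finite-dimensional version and applied it to both families of methods. Their proof uses tabulated eigenvalues and inverses of tridiagonal matrices, two recurrences, and a numerically determined constant.

Other routes to a finite-dimensional bound are known. The simplest we know is that of Lan and Zhou [6], who alter the last diagonal entry of Nesterov's matrix so that the minimizer is exactly geometric. One then has to bound the spectrum of the altered matrix, check a three-term recurrence through its characteristic equation, check the special last row, and estimate a quotient of geometric sums. A second route places the eigenvalues at the extremal points of a Chebyshev polynomial. It gives the exact worst case for quadratic functions, at the price of some approximation theory [7, 8]. Drori and Taylor [9] obtain the exact worst-case distance to the minimizer over all smooth strongly convex functions, with a longer non-quadratic construction.

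This leaves two questions. (i) Are the verifications in the tridiagonal proof needed at all? (ii) Can the exact bound for quadratic functions be reached by an equally elementary argument?

**Contributions** We answer both questions by working with a factor $I-qZ$ of the Hessian, where $Z$ is a shift. The strong convexity and smoothness constants then come from one triangle inequality. The three-term recurrence and its boundary row are replaced by the fact that each entry of a geometric sequence is $q$ times the preceding one. No eigenvalue, characteristic root or geometric sum is computed. This proves the main theorem of [5] in a stronger form (Theorem 2.2). Closing the shift into a cycle answers the second question (Theorem 2.3).

The contribution lies in the proofs. The Hessian in Theorem 2.2 is that of [5, 6] up to scaling and signs (Remark 2.1), and the value of the bound in Theorem 2.3 is classical [7, 8]. The argument that each gradient reveals one new coordinate is taken from [3]; it is called the zero-chain argument in [10]. Bidiagonal factors of the classical tridiagonal matrix are used in, e.g., [11], and our factorization is also the familiar one for the precision matrix of a first-order autoregression. Chains of weighted differences appear in lower bounds under the Polyak–Łojasiewicz condition [12], and a signed cyclic shift is the hard instance for fixed-point iterations in [13]. We have not seen the strongly convex bound, or its exact form, derived as below.

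Section 2 contains the lower bounds and the complete proof of the main theorem. Sections 3 and 4 carry the bounds over to quasi-Newton and truncated-Newton methods, and Section 5 concludes. Two supplementary bounds are proved in the appendices.

## 2 First-Order Methods

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. The subspace $E_j$ consists of the vectors whose entries after the $j$th are zero, so $E_0=\{0\}$. We minimize a convex function $f$ with minimizer $x^\star$ and optimal value $f^\star$. As in [3, 5], a twice differentiable $f$ has *condition number* $Q=L/\mu$ if

$$\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad \mu>0 .$$

**Definition 2.1** [3] A *first-order method* started at $x_0$ is a method whose iterates satisfy

$$x_{k+1}\in x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_k)\},\qquad k=0,1,\dots$$

The result to be proved is the following.

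**Theorem 2.1** [5, Theorem 2.2] *Let $Q\ge8$, $1\le k\le n/2$ and $x_0\in\mathbb{R}^n$. There is a smooth strongly convex function on $\mathbb{R}^n$ with condition number $Q$ on which every first-order method satisfies*

$$\frac{\|x_k-x^\star\|^2}{\|x_0-x^\star\|^2}\ge\frac12\left(\frac{\sqrt Q/\beta-1}{\sqrt Q/\beta+1}\right)^{2k},\qquad\beta=1.1 .$$

We prove a stronger statement, in which one function serves for all $k$. For $Q>1$, put

$$q=\frac{\sqrt Q-1}{\sqrt Q+1}\in(0,1),\qquad\text{so that}\qquad Q=\frac{(1+q)^2}{(1-q)^2}.$$

**Theorem 2.2** *Let $Q>1$ and $x_0\in\mathbb{R}^n$. There is a strongly convex quadratic function on $\mathbb{R}^n$ with condition number $Q$ on which every first-order method satisfies*

$$\frac{\|x_k-x^\star\|^2}{\|x_0-x^\star\|^2}\ge\Big(1-\frac kn\Big)q^{2k},\qquad 0\le k<n. \tag{1}$$

*With $\ell^2$ in place of $\mathbb{R}^n$, the bound holds for all $k$ without the factor $1-k/n$.*

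*Proof* By translation, assume $x_0=0$. Let $Z$ be the shift that sends $(v_1,\dots,v_n)$ to $(0,v_1,\dots,v_{n-1})$, and set

$$B=I-qZ,\qquad f(x)=\tfrac12\|Bx-e_1\|^2 . \tag{2}$$

Since $\|Zv\|\le\|v\|$, the triangle inequality gives

$$(1-q)\|v\|\le\|Bv\|\le(1+q)\|v\| .$$

Hence $f$, whose Hessian is $B^TB$, has condition number $Q$. It vanishes at $x^\star=(1,q,\dots,q^{n-1})$, which is therefore its minimizer.

If $x\in E_j$, then $Bx-e_1\in E_{j+1}$. As $B^T$ is upper triangular, also $\nabla f(x)=B^T(Bx-e_1)\in E_{j+1}$. By induction $x_k\in E_k$, and so

$$\|x_k-x^\star\|^2\ \ge\ \sum_{i=k}^{n-1}q^{2i}\ =\ q^{2k}\sum_{i=0}^{n-k-1}q^{2i}\ \ge\ q^{2k}\,\frac{n-k}{n}\,\|x^\star\|^2 .$$

The last step holds because the sum contains the $n-k$ largest of the $n$ terms of $\|x^\star\|^2$. In $\ell^2$ the argument is the same with infinite sums, and the second sum equals $\|x^\star\|^2$. □

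Theorem 2.1 follows at once. Indeed, $1-k/n\ge\frac12$ for $k\le n/2$, and $(t-1)/(t+1)$ is positive and increasing for $t>1$. Thus one may take $\beta=1$. The statement in $\ell^2$ is Nesterov's bound [3, Theorem 2.1.13].

**Remark 2.1** The matrix $B^TB$ is tridiagonal, with off-diagonal entries $-q$ and diagonal $(1+q^2,\dots,1+q^2,1)$. Dividing it by $(1-q)^2$ gives the Hessian used in [6], up to scale. Dividing it by $q$ and reversing the sign of every second coordinate gives the matrix in [5, Appendix 1], with diagonal parameter $p=q+1/q$. In both papers the last diagonal entry has to be chosen specially, whereas in (2) it takes care of itself.

**Remark 2.2** The factorization also explains the constant $\beta$. It gives the condition number $(p+2)/(p-2)$, while [5] works with the larger estimate $\tilde Q=(p+3)/(p-2)$. In terms of that estimate, $(1+q)/(1-q)=\sqrt{(4\tilde Q+1)/5}$. Inequality (17) of [5] requires this number to be at least $\sqrt{\tilde Q}/\beta$, which holds for all large $\tilde Q$ only if $\beta\ge\sqrt5/2\approx1.118$. That step therefore does not give $\beta=1.1$ for every condition number. Theorem 2.2 shows that the statement in [5] is nevertheless correct.

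For a prescribed $k$, the cyclic shift gives more. In particular, both constants $\mu$ and $L$ are then attained.

**Theorem 2.3** *Let $Q>1$, $1\le k\le n/2$ and $x_0\in\mathbb{R}^n$. There is a strongly convex quadratic function on $\mathbb{R}^n$, whose largest and smallest Hessian eigenvalues have ratio exactly $Q$, on which every first-order method satisfies*

$$\frac{\|x_k-x^\star\|}{\|x_0-x^\star\|}\ge\frac{2q^k}{1+q^{2k}}\ge q^k . \tag{3}$$

*Proof* See Appendix 1. □

The first inequality in (3) is best possible for quadratic functions. Given $\mu$ and $L$, the Chebyshev iteration is a first-order method with relative error at most $2q^k/(1+q^{2k})$ on every quadratic function with $\mu I\preceq\nabla^2f\preceq LI$ [14, Chap. 2]. None of our proofs uses this fact.

The choice $q=1$ in (2) covers problems without strong convexity. The next statement contains the bound $3L/(32(k+1)^2)$ for $k\le(n-1)/2$ from [3], which is quoted in [5, Theorem 2.1]. We include it so that Section 4 is self-contained.

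**Theorem 2.4** *Let $L>0$, $1\le k<n$ and $x_0\in\mathbb{R}^n$. There is a convex quadratic function on $\mathbb{R}^n$ with $L$-Lipschitz gradient on which every first-order method satisfies*

$$\frac{f(x_k)-f^\star}{\|x_0-x^\star\|^2}\ge\frac{L}{8(k+1)^2}.$$

*Proof* See Appendix 2. □

## 3 Quasi-Newton Methods

A line search quasi-Newton method has the form

$$x_{k+1}=x_k-t_kH_k\nabla f(x_k),\qquad t_k\in\mathbb{R}. \tag{4}$$

The matrices $H_k$ are built from $s_j=x_{j+1}-x_j$ and $y_j=\nabla f(x_{j+1})-\nabla f(x_j)$. We assume that the updates are well defined. The results of this section are those of [5, §3], proved here by a single induction.

**Lemma 3.1** *The iteration (4) is a first-order method in each of the following cases:*

(a) *$H_0$ is a multiple of $I$, and $H_{k+1}z\in\operatorname{span}\{H_kz,s_k,H_ky_k\}$ for all $k$ and $z$;*

(b) *each $H_k$ is a linear combination of products of the matrices $I$, $s_js_j^T$, $s_jy_j^T$ and $y_js_j^T$ with $j<k$.*

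*Proof* Let $G_k=\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_k)\}$, and let $\mathcal M_k$ be the set of matrices $H$ with $Hz\in\operatorname{span}\{z\}+G_k$ for all $z$. These sets increase with $k$ and are closed under linear combinations and products. The set $\mathcal M_k$ contains $I$ and every $uw^T$ with $u\in G_k$, and its members map $G_k$ into itself.

In both cases $H_0\in\mathcal M_0$. Suppose that $H_j\in\mathcal M_j$ for all $j\le k$. Then $s_j\in G_j$ for $j\le k$, and the vectors $y_0,\dots,y_k$ and $H_ky_k$ lie in $G_{k+1}$. Either hypothesis now gives $H_{k+1}\in\mathcal M_{k+1}$. Consequently, $x_{k+1}-x_0=s_0+\dots+s_k\in G_k$ for all $k$. □

**Corollary 3.1** *For any step sizes, Theorems 2.1–2.4 apply to the Broyden and Huang families with $H_0=\alpha I$, and to L-BFGS with initial matrices $\gamma_kI$.*

*Proof* Every Broyden or Huang update has the form $H_{k+1}=H_k+s_ku_k^T+H_ky_kw_k^T$ for some vectors $u_k,w_k$, so case (a) applies. The L-BFGS matrix is obtained from $\gamma_kI$ by applying, for the stored indices $j<k$, the maps

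$$H\mapsto(I-\rho_js_jy_j^T)\,H\,(I-\rho_jy_js_j^T)+\rho_js_js_j^T,\qquad\rho_j=1/y_j^Ts_j .$$

Thus case (b) applies. □

## 4 Generalized First-Order Methods and the Truncated-Newton Method

Methods that use Hessian-vector products are modelled in [5] as follows.

**Definition 4.1** [5] A *generalized first-order method* for a twice continuously differentiable $f$ is a method with $x_k\in x_0+S_k$, where $S_0=\{0\}$ and

$$S_{k+1}=S_k+\operatorname{span}\{\nabla f(p)+\nabla^2f(p)d\ :\ p\in x_0+S_k,\ d\in S_k\}.$$

Consider a truncated-Newton method that applies a first-order method, such as unpreconditioned conjugate gradients, to the quadratic model at the outer iterate $p$, starting from $p$. Each inner iteration adds one direction $\nabla f(p)+\nabla^2f(p)d$, where $d$ is the current inner step. The outer line search moves along the final inner step. Such a method satisfies Definition 4.1 when $k$ counts all inner iterations.

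The next theorem contains [5, Theorem 4.1].

**Theorem 4.1** *Theorems 2.1–2.4 remain true for generalized first-order methods.*

*Proof* Take $x_0=0$. Each of our instances is quadratic and has nested subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ with

$$\nabla f(V_j)\subseteq V_{j+1}. \tag{5}$$

In Theorem 2.2 these are $V_j=E_j$, and the others are given in the appendices. The proofs use nothing about the method except $x_k\in V_k$. If $S_j\subseteq V_j$ and $p,d\in S_j$, then

$$\nabla f(p)+\nabla^2f(p)d=\nabla f(p+d)\in V_{j+1}.$$

By induction, $S_k\subseteq V_k$ for all $k$. □

## 5 Conclusions

The finite-dimensional lower bound follows from three properties of the matrix $I-qZ$. It is within $q$ of the identity, it maps a geometric sequence to $e_1$, and it is bidiagonal. These properties give the theorem of Jensen and Diehl with $\beta=1$, for every $Q>1$, and with a bound that extends to all $k<n$. For $k\le n/2$, the cyclic shift gives the exact worst case over quadratic functions. All the bounds concern methods that satisfy Definition 2.1 or 4.1. They say nothing about methods supplied with a problem-dependent preconditioner.

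## Appendix 1: Proof of Theorem 2.3

Assume $x_0=0$, and first let $n=2k$. Index the coordinates by the integers modulo $2k$, and let $U$ be the cyclic shift $Ue_i=e_{i+1}$. Set

$$B=I-qU,\qquad a=\sum_{i=0}^{2k-1}q^ie_i,\qquad f(x)=\tfrac12\|B(x-a)\|^2 .$$

Then $x^\star=a$, and $Ba=ce_0$ with $c=1-q^{2k}$. As before, $(1-q)\|v\|\le\|Bv\|\le(1+q)\|v\|$. The constant vector attains the lower bound and the alternating vector attains the upper bound. The extreme Hessian eigenvalues are therefore $\mu=(1-q)^2$ and $L=(1+q)^2$, with ratio $Q$.

Let $V_j=B^T\operatorname{span}\{e_i:|i|<j\}$. We have

$$\nabla f(B^Tz)=B^T(BB^Tz-ce_0),\qquad BB^T=(1+q^2)I-q(U+U^T).$$

The matrix $BB^T$ couples only neighbouring indices. Hence (5) holds, and $x_k\in V_k$ by induction.

Now put $b=U^ka$, so that $Bb=ce_k$. For $|i|<k$ we get $b^TB^Te_i=c\,e_k^Te_i=0$, and thus $b^Tx_k=0$. With $u=(1,q,\dots,q^{k-1})$, the two vectors are

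$$a=(u,\ q^ku),\qquad b=(q^ku,\ u).$$

Since $\|b\|=\|a\|$, the Cauchy–Schwarz inequality gives

$$\frac{\|x_k-a\|}{\|a\|}\ \ge\ \frac{b^T(a-x_k)}{\|a\|^2}\ =\ \frac{2q^k\|u\|^2}{(1+q^{2k})\|u\|^2}\ =\ \frac{2q^k}{1+q^{2k}} .$$

If $n>2k$, use $f(x)+\frac L2\|w\|^2$ with $w\in\mathbb{R}^{n-2k}$, and the subspaces $V_j\times\{0\}$. The extreme eigenvalues, property (5) and the estimate are unchanged. □

## Appendix 2: Proof of Theorem 2.4

Assume $x_0=0$, and first let $n=k+1$. Take $B=I-Z$ and $f(x)=\frac L8\|Bx-e_1\|^2$. The gradient is $L$-Lipschitz because $\|Bv\|\le2\|v\|$. The minimizer is $x^\star=(1,\dots,1)$, so $f^\star=0$ and $\|x^\star\|^2=k+1$.

As in the proof of Theorem 2.2, property (5) holds with $V_j=E_j$. Hence the last entry of $x_k$ is zero, and the sum of the $k+1$ entries of $Bx_k-e_1$ telescopes to $-1$. By the Cauchy–Schwarz inequality, $\|Bx_k-e_1\|^2\ge1/(k+1)$. Therefore

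$$f(x_k)-f^\star\ge\frac{L}{8(k+1)}=\frac{L\,\|x^\star\|^2}{8(k+1)^2}.$$

If $n>k+1$, add $\frac L2\|w\|^2$ in the remaining coordinates, as in Appendix 1. □
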